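# ALTERNATING PROXIMAL ALGORITHMS CAN DIVERGE WITH THREE BLOCKS. APPLICATION TO THE COMPLEXITY OF CYCLIC BLOCK DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider, in real Hilbert spaces, the convex problem

$$(\mathcal P)\qquad \min\{f_1(x^1)+\dots+f_m(x^m):\ A_1x^1+\dots+A_mx^m=0\},$$

and the algorithm that minimizes $\gamma_n\sum f_i(x^i)+\frac12\|\sum A_ix^i\|^2$ in each block in turn, with a quadratic cost-to-move. For $m=2$, weak convergence under suitable assumptions is a theorem of Attouch, Cabot, Frankel and Peypouquet. We show that this theorem fails for every $m\ge3$. For every cost-to-move and every bounded nonsummable $(\gamma_n)$ with $\gamma_{n+1}/\gamma_n\to1$, there are smooth, solvable, infinite-dimensional problems on which the iterates tend to infinity, and others on which they stay bounded without converging weakly. For some sequences of order $1/n$, escape occurs even with a nonsmooth strongly convex objective. For constant $\gamma_n$, we prove a polynomial rate for the values, assuming only that the penalized function has a minimizer. With $\|A_i\|\le1$, unit parameters, and initial distance and gap at most one, the worst-case number of sweeps needed for accuracy $\varepsilon$, over all finite dimensions, is $\varepsilon^{-\Theta(m)}$ as $\varepsilon\to0$.

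*Mathematics Subject Classification.* 65K05, 90C25, 90C60.

*Key words and phrases.* Alternating minimization, costs-to-move, penalization, block coordinate descent, worst-case complexity.

## 1. Introduction

Throughout, $\mathcal X_1,\dots,\mathcal X_m,\mathcal Z$ are real Hilbert spaces, the functions $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$ are closed, convex and proper, and the operators $A_i:\mathcal X_i\to\mathcal Z$ are linear and bounded. Given $\alpha>0$ and positive numbers $\gamma_n$, the $n$-th sweep of the alternating proximal algorithm for $(\mathcal P)$ computes, for $i=1,\dots,m$ in this order,

$$(\mathcal A)\qquad x_n^i=\operatorname*{argmin}_{v\in\mathcal X_i}\Big\{\gamma_nf_i(v)+\frac12\Big\|\sum_{j<i}A_jx_n^j+A_iv+\sum_{j>i}A_jx_{n-1}^j\Big\|^2+\frac\alpha2\|v-x_{n-1}^i\|^2\Big\}.$$

We ask whether the convergence theory of $(\mathcal A)$ survives when one constraint involves three blocks or more. Two lines of work bear on the question.

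a) *Costs-to-move and penalization.* For two blocks and constant $\gamma_n$, Attouch, Bolte, Redont and Soubeyran [1] proved weak convergence whenever the penalized function has a minimizer. They also treated several blocks coupled in pairs. Attouch, Cabot, Frankel and Peypouquet [3] let $\gamma_n$ vanish. For two blocks they obtained weak convergence to a solution of $(\mathcal P)$ under qualification, summability and slow decay conditions [3, Theorem 4.4]. They also obtained strong convergence for strongly monotone problems with closed range [3, Proposition 3.6]. See [7] for recent results on diagonal methods without block structure. The two-block proofs use a quadratic distance to the solutions which decreases up to summable errors.

b) *Cyclic block descent.* For any number of blocks in finite dimension, there are results on cluster points [9], and bounded orbits converge under the Kurdyka–Łojasiewicz inequality [2]. The classical bounds for the values have the form $O(R^2/n)$, where $R$ is the largest distance from the initial sublevel set to the solutions [5, 10]. For random block selection, the initial distance can replace $R$ [13]. For the cyclic order, worst-case bounds over finite horizons have been studied numerically in [12].

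We show that for $m\ge3$ no such quadratic distance exists in general, and that the initial distance cannot replace $R$. Put

$$\Lambda=\min\Big\{\frac m{1+\alpha},\ \Big(\frac m{1+\alpha}\Big)^2\Big\}.$$

Our results are the following.

- Let $m\ge3$ and $\alpha>0$, and let $(\gamma_n)$ be bounded and nonsummable with $\gamma_{n+1}/\gamma_n\to1$. In infinite dimension, the iterates can escape to infinity, or remain bounded without converging weakly (Theorem 5.1). The objective is smooth and is globally minimized at a feasible point, and the constraint operator has closed range.
- For some sequences $\gamma_n=\bar\gamma/(n+n_0)$, the objective values can tend to $+\infty$ on a least-norm problem (Theorem 6.1).
- For constant $\gamma_n$, the penalized values converge at a rate $n^{-1/(1+2\kappa)}$ whenever a minimizer exists (Theorem 3.1). For $m\ge3$, $\alpha\ge1$ and $\|A_i\|\le1$, the best dimension-free $\kappa$ lies between two absolute multiples of $\Lambda$ (Corollary 7.1). We do not determine its exact value.

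Earlier counterexamples are of a different nature. Powell's [14] is nonconvex. That of Bolte and Pauwels [6] has bounded orbits and no cost-to-move. Those for three-block ADMM [8, 17] involve a multiplier update, whereas every step of $(\mathcal A)$ decreases the current penalized function. Sun and Ye [16] showed on quadratics that the cyclic order can lose a factor polynomial in $m$. Here the loss is in the exponent of $\varepsilon$.

The construction is guided by the following picture. Slow motion along the feasible subspace resembles the flow $B\dot x+\nabla f(x)=0$, and with three blocks $B$ need not be symmetric. An orbit can then spiral outward while $f$ decreases, provided it keeps turning into new dimensions. Such turning goes back to the examples of Baillon [4] and Hundal [11], where it prevents strong convergence. Our coupling is related to the matrices of [16], and we recover $f$ from the orbit by Rockafellar's construction [15].

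Section 2 introduces the model constraint, and Section 3 proves the upper bound. Section 4 constructs the spirals. Sections 5 and 6 turn them into exact orbits of $(\mathcal A)$. Section 7 draws the consequences for complexity.

## 2. General setting and notations

Write $\mathbf x=(x^1,\dots,x^m)$ and

$$\Phi(\mathbf x)=\sum_if_i(x^i),\qquad \mathbf A\mathbf x=\sum_iA_ix^i,\qquad \Psi(\mathbf x)=\tfrac12\|\mathbf A\mathbf x\|^2 .$$

Let $\mathcal V=\ker\mathbf A$, and let $\mathcal S$ be the solution set of $(\mathcal P)$. We set $\sigma_n=\sum_{j=1}^n\gamma_j$ and $\Delta v_n=v_n-v_{n-1}$. The symbol $\asymp$ means that a ratio eventually lies between two positive constants. Constants may depend on $m$ and $\alpha$ unless they are called absolute.

Define $(\mathbf U\mathbf v)^i=\sum_{j>i}A_i^*A_jv^j$ and $\mathbf M=\alpha I+\mathbf A^*\mathbf A-\mathbf U$. By the optimality conditions, $(\mathcal A)$ is equivalent to

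$$0\in\gamma_n\partial\Phi(\mathbf x_n)+\mathbf A^*\mathbf A\mathbf x_{n-1}+\mathbf M\Delta\mathbf x_n.\tag{1}$$

The operator $\mathbf M$ is invertible, because

$$\langle\mathbf M\mathbf v,\mathbf v\rangle=\alpha\|\mathbf v\|^2+\tfrac12\sum_i\|A_iv^i\|^2+\tfrac12\|\mathbf A\mathbf v\|^2.\tag{2}$$

After the $i$-th minimization, $-\alpha\Delta x_n^i$ is a partial subgradient of $\gamma_n\Phi+\Psi$. Adding the $m$ subgradient inequalities gives

$$(\gamma_n\Phi+\Psi)(\mathbf x_n)+\alpha\|\Delta\mathbf x_n\|^2\le(\gamma_n\Phi+\Psi)(\mathbf x_{n-1}).\tag{3}$$

**2.1. The model constraint.** Let $m\ge3$, $k=m-1$ and $H=L^2(\mathbb R)$. Real matrices act on powers of $H$ in the natural way. Take $\mathcal X_1=H^2$, $\mathcal X_2=\dots=\mathcal X_m=H$ and $\mathcal Z=H^{k+1}$. Write $\mathbf x=(x,y)\in H^2\times H^k$, and set

$$\mathbf A(x,y)=Q(y-Lx),\qquad Qy=2^{-1/2}\,(y,\ y^1+\dots+y^k).\tag{4}$$

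Here $L=(Q^*Q)^{-1/2}$ if $k=2$. If $k\ge3$, then $L$ is the $k\times2$ matrix with rows $\sqrt{2/k}\,\big(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k\big)$, $1\le j\le k$.

In both cases $\|L\|^2\le2$, $\|A_i\|\le1$ and $A_i^*A_i=\|A_i\|^2I$. The range of $\mathbf A$ is closed, since $\mathbf A$ is a matrix. The feasible space $\mathcal V$ is the range of $J:v\mapsto(v,Lv)$. The central object is the $2\times2$ matrix

$$B=J^*\mathbf MJ.$$

**Lemma 2.1.** *After a change of coordinates by an invertible real $2\times2$ matrix, $H^2$ is identified with $L^2(\mathbb R;\mathbb C)$ in such a way that, with $(v|w)=\int v\bar w$,*

$$\langle Bv,w\rangle=\operatorname{Re}(v|w)+\tau\operatorname{Im}(v|w),\qquad \tau\ge\frac{m-1}{12\pi(2\alpha+1)}.\tag{5}$$

*Proof.* By (2), the symmetric part $S$ of $B$ satisfies $\alpha I\le S\le3(\alpha+\frac12)I$. For $\mathbf v,\mathbf w\in\mathcal V$ we have

$$\langle\mathbf M\mathbf v,\mathbf w\rangle-\langle\mathbf M\mathbf w,\mathbf v\rangle=\sum_{j<i}\big(\langle A_jv^j,A_iw^i\rangle-\langle A_jw^j,A_iv^i\rangle\big).$$

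The terms with $j=1$ cancel, because $\mathbf A\mathbf v=\mathbf A\mathbf w=0$. Distinct columns of $Q$ have scalar product $\frac12$. Hence

$$B_{21}-B_{12}=\tfrac12\sum_{1\le j<i\le k}(L_{j1}L_{i2}-L_{j2}L_{i1}).$$

For $k=2$ this is $\frac12\det L=1/\sqrt3$. For $k\ge3$ it is

$$\frac1k\sum_{d=1}^{k-1}(k-d)\sin\frac{2\pi d}k=\frac12\cot\frac\pi k .$$

Both values are at least $k/(4\pi)$. Now use the coordinates $S^{1/2}v$, followed by a reflection if necessary. This gives (5) with $\tau=(B_{21}-B_{12})/(2\sqrt{\det S})$. □

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always refer to the original Hilbert structure.

*Remark 2.2.* The cancellation in this proof shows that $\langle\mathbf M\cdot,\cdot\rangle$ is symmetric on $\mathcal V$ when $m=2$. The same holds for a family of constraints involving two blocks each, as in nonoverlapping domain decomposition. Our examples do not concern those cases.

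**2.2. Response to a prescribed force.** Let $\mathcal W=\mathbf M^{-1}\mathcal V^\perp$. By (2), the whole space is the direct sum of $\mathcal V$ and $\mathcal W$.

**Lemma 2.3.** *For the constraint (4), suppose that*

$$\mathbf M\Delta\mathbf x_n+\mathbf A^*\mathbf A\mathbf x_{n-1}=-\mathbf p_n,\tag{6}$$

*and write $\mathbf x_n=Jq_n+\mathbf e_n$ with $\mathbf e_n\in\mathcal W$. Then*

$$B\Delta q_n=-J^*\mathbf p_n,\qquad \mathbf e_n=\mathbf T\mathbf e_{n-1}-\mathbf N\mathbf p_n,\tag{7}$$

*where $\mathbf T,\mathbf N$ are fixed matrices and $\mathbf T$ is a strict contraction of $\mathcal W$ for an equivalent norm. Moreover, if $r_n>0$ and $r_{n+1}/r_n\to1$, then:*

(i) *$\|\mathbf p_n\|\le Cr_n+o(1)\|\mathbf e_n\|$ implies $\|\mathbf e_n\|=O(r_n)$;*

(ii) *$\|\Delta\mathbf p_n\|=o(r_n)$ implies $\|\Delta\mathbf e_n\|=o(r_n)$.*

*Proof.* Applying $J^*$ to (6) gives the first identity.

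Put $\mathbf T=I-\mathbf M^{-1}\mathbf A^*\mathbf A$. This matrix fixes $\mathcal V$ pointwise and preserves $\mathcal W$. The second identity follows, with $\mathbf N$ equal to $\mathbf M^{-1}$ followed by the projection onto $\mathcal W$ along $\mathcal V$.

On $\mathcal W$, the quantity $\|\mathbf A\mathbf w\|$ is an equivalent norm. Inequality (3) with $\Phi=0$ gives

$$\|\mathbf A\mathbf T\mathbf w\|^2\le\|\mathbf A\mathbf w\|^2-2\alpha\|\mathbf M^{-1}\mathbf A^*\mathbf A\mathbf w\|^2\le\varrho^2\|\mathbf A\mathbf w\|^2$$

for some $\varrho<1$. To obtain (i) and (ii), divide the recursions for $\mathbf e_n$ and $\Delta\mathbf e_n$ by $r_n$, and use $\varrho\,r_{n-1}/r_n\to\varrho$. □

## 3. Constant penalization: convergence of the values

In this section the spaces and operators are arbitrary. A constant $\gamma_n$ can be absorbed in $\Phi$, so we take $\gamma_n=1$. Put

$$\theta_n=(\Phi+\Psi)(\mathbf x_n)-\min(\Phi+\Psi).$$

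**Theorem 3.1.** *Let $\bar{\mathbf x}$ minimize $\Phi+\Psi$, and let $\mathbf x_0\in\operatorname{dom}\Phi$. Choose $\chi>0$ with $\|\mathbf U\|\le\alpha\chi$, and set*

$$\kappa=\min\{\chi,\chi^2/4\},\qquad \rho=\|\mathbf x_0-\bar{\mathbf x}\|+2\sqrt{\theta_0/\alpha}.$$

*There is a constant $C$, depending only on $\chi$, such that for all $n\ge1$,*

$$\theta_n\le C\alpha\rho^2\,n^{-1/(1+2\kappa)},\qquad \|\mathbf x_n-\bar{\mathbf x}\|\le C\rho\,n^{\kappa/(1+2\kappa)}.$$

*Proof.* By (3), $\theta_{n-1}-\theta_n\ge\alpha\|\Delta\mathbf x_n\|^2$. For the first estimate it suffices to consider indices with $\theta_n>0$. Let $R_n=\|\mathbf x_n-\bar{\mathbf x}\|$.

By (1), $(\mathbf U-\alpha I)\Delta\mathbf x_n$ is a subgradient of $\Phi+\Psi$ at $\mathbf x_n$. Also $\langle\Delta\mathbf x_n,\mathbf x_n-\bar{\mathbf x}\rangle\ge R_n\Delta R_n$. Therefore

$$\theta_n\le\alpha R_n\big(\chi\|\Delta\mathbf x_n\|-\Delta R_n\big)\le\alpha(1+\chi)R_n\|\Delta\mathbf x_n\|.\tag{8}$$

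For $0\le d\le e$ we have $d(\chi e-d)\le\kappa e^2$. When $\Delta R_n>0$, multiplying the first inequality in (8) by $\Delta R_n$ thus gives

$$\frac{\Delta R_n}{R_n}\le\kappa\,\frac{\theta_{n-1}-\theta_n}{\theta_n}.\tag{9}$$

Put $\rho_n=\max\{R_n,\rho\}$ and $t_n=\max\{\Delta\rho_n,0\}/\rho_n$. Since $t_n\le\|\Delta\mathbf x_n\|/\rho$, we have $\sum t_n^2\le\frac14$. By (9), $\theta_{n-1}/\theta_n\ge1+t_n/\kappa$. Hence

$$\log\frac{\rho_n}{\rho_{n-1}}\le t_n+t_n^2\le\kappa\log\frac{\theta_{n-1}}{\theta_n}+\Big(1+\frac1{2\kappa}\Big)t_n^2.$$

Let $\epsilon_n=\theta_n/(\alpha\rho^2)\le1$. Summation yields $R_n\le C\rho\,\epsilon_n^{-\kappa}$. Then (3) and (8) give $\epsilon_{n-1}-\epsilon_n\ge c\,\epsilon_n^{1+p}$ with $p=1+2\kappa$. It follows that

$$\epsilon_n^{-p}-\epsilon_{n-1}^{-p}\ge\epsilon_n^{-p}\Big(1-\frac1{1+c\epsilon_n^p}\Big)\ge\frac c{1+c},$$

which proves the first estimate.

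For $1\le j\le n\le2j$, the Cauchy–Schwarz inequality and (3) give

$$\|\mathbf x_n-\mathbf x_j\|\le\sqrt{j\theta_j/\alpha}\le C\rho\,j^{\kappa/(1+2\kappa)}.$$

The second estimate follows by summing over dyadic intervals, since $R_1\le\rho$. □

## 4. Spirals and convex interpolation

From now on we use the constraint (4).

**4.1. Spirals.** Let $a\ge0$ and $\mu>0$. To a $C^3$ curve $X:[0,+\infty)\to H^2$ associate

$$G(s)=-e^{-(2a+\mu)s}BX'(s),\qquad F(s)=-\int_s^{\infty}\langle G(t),X'(t)\rangle\,dt.$$

These are the intended gradient and value of a convex function at $X(s)$.

**Definition 4.1.** The curve $X$ is an *$(a,\mu)$-spiral* if there are $c,C,\delta>0$ such that the following hold for all $s,t\ge0$.

(S1) $\|X^{(j)}(t)\|\le Ce^{at}$ for $0\le j\le3$, and $\|X'(t)\|\ge ce^{at}$. Moreover, $|\langle PX^{(j)}(t),X(s)\rangle|\le C\|P\|e^{2at}$ for $0\le j\le2$ and every real $2\times2$ matrix $P$.

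(S2) $\langle G'(t),X'(s)\rangle\ge ce^{-\mu t}$ if $|s-t|\le\delta$.

(S3) $F(s)-F(t)-\langle G(t),X(s)-X(t)\rangle\ge c\,(F(s)+F(t))$ if $|s-t|\ge\delta$.

(S4) $\langle G(t),X(t)\rangle\ge(1+c)F(t)$.

By (S1), $F$ and $-F'$ are comparable to $e^{-\mu s}$, and $F''=O(e^{-\mu s})$. Also $G$, $G'$ and $G''$ are $O(e^{-(a+\mu)s})$.

**Proposition 4.2.** *There is an absolute constant $c_0\in(0,1]$ such that, with*

$$\mu=\frac{48}\tau,\qquad \eta=\frac{c_0\tau}{1+\tau},$$

*the following curves exist:*

(i) *an $(\eta,\mu)$-spiral with $\|X(s)\|\asymp e^{\eta s}$ and $F(s)=(E/\mu)e^{-\mu s}$ for some $E>0$;*

(ii) *a $(0,\mu)$-spiral of the form $X_0(s)+(\sin s)v$, where $v\ne0$ and $X_0(s)\rightharpoonup0$ as $s\to\infty$.*

*Proof.* The function

$$\varphi(s)=\frac{e^{-\eta s^2}}{1-\mathrm is}$$

is the characteristic function of the sum of two independent random variables, one exponential and one Gaussian. Let $\psi^2$ be the density of this sum; all its moments are finite. For $0\le a\le\eta$, define $X(s)\in L^2(\mathbb R;\mathbb C)$ by

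$$X(s)(\omega)=e^{(a-\mathrm i\omega)s}\psi(\omega).$$

This curve is smooth, and

$$(X(t)|X(s))=e^{a(s+t)}\varphi(s-t),\qquad E:=(X'(0)|X'(0))=a^2+2+2\eta\in[2,5].$$

The norm estimates in (S1) are immediate. The quantity $\langle PX^{(j)}(t),X(s)\rangle$ is the real part of a linear combination of the two functions $\partial_t^j[e^{a(s+t)}\varphi(\pm s-t)]$, with coefficients $O(\|P\|)$. Both functions are $O(e^{2at})$ uniformly in $s$, by the Gaussian decay of $\varphi$. This proves (S1).

We have $F(s)=(E/\mu)e^{-\mu s}$. For $s\in\mathbb R$, put

$$K(s)=\langle BX'(0),X(s)-X(0)\rangle,\qquad D(s)=K(s)+\frac E\mu(e^{-\mu s}-1).$$

Then

$$F(s)-F(t)-\langle G(t),X(s)-X(t)\rangle=e^{-\mu t}D(s-t).\tag{10}$$

**Claim 4.3.** *If $c_0$ is small enough, then $D(s)\ge\frac38\tau\min\{s^2,1\}$ for all $s\in\mathbb R$.*

*Proof of Claim 4.3.* Set $w(s)=e^{as-\eta s^2}$ and $Z_0(s)=-\mathrm i(1-\mathrm is)^{-2}$. Differentiation gives

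$$Z(s):=(X'(0)|X(s))=w(s)\Big(Z_0(s)+\frac{a+2\eta s}{1-\mathrm is}\Big).$$

Since $0\le a\le\eta\le1$, the following bounds hold with absolute constants, for derivatives of orders $0$, $1$ and $2$:

- those of $w$ are $O(1)$;
- those of $w-1$ are $O(\eta(1+s^2))$;
- those of $Z_0$ are $O((1+s^2)^{-1})$;
- those of $(a+2\eta s)/(1-\mathrm is)$ are $O(\eta)$.

Thus $Z-Z_0$ and its first two derivatives are uniformly $O(\eta)$.

By (5), $K=(\operatorname{Re}+\tau\operatorname{Im})(Z-Z(0))$. The same expression formed with $Z_0$ is

$$K_0(s)=\frac{2s+\tau s^2(3+s^2)}{(1+s^2)^2}\ge\frac{2s}{(1+s^2)^2}+\tau\min\{s^2,1\}.$$

Since $(1+\tau)\eta=c_0\tau$, we can fix an absolute $c_0$ such that $|K^{(j)}-K_0^{(j)}|\le\tau/4$ for $j=0,1,2$.

If $s\ge1$, then $D(s)\ge\frac34\tau-E/\mu\ge\frac38\tau$. If $s\le-1$, then $\frac E\mu(e^{-\mu s}-1)\ge2|s|$, so $D(s)\ge\frac34\tau$.

Let $|s|\le1$. We have $K'(0)=E$ and $K_0'(0)=2$. Taylor's formula applied to $K-K_0$ gives

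$$D(s)\ge\frac78\tau s^2-\Big(2s-\frac{2s}{(1+s^2)^2}\Big)+\frac2\mu\big(e^{-\mu s}-1+\mu s\big).$$

The last term is nonnegative. The middle bracket is nonpositive for $s\le0$, so suppose $0<s\le1$. If $\tau\ge8$, this bracket is at most $4s^3\le\tau s^2/2$. If $\tau<8$, then $\mu>6$, so $2s^2+s^4\le\mu s/2$. The bracket then satisfies

$$2s\,\frac{2s^2+s^4}{1+2s^2+s^4}\le\frac{2\mu s^2}{2+\mu s}\le\frac2\mu\big(e^{-\mu s}-1+\mu s\big),$$

where we used $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$. The claim follows in every case. □

We return to the proposition. We have $D(0)=D'(0)=0$, and the claim gives $D''(0)>0$. By (10),

$$\langle G'(t),X'(s)\rangle=e^{-\mu t}(D''+\mu D')(s-t),$$

which gives (S2) for some $\delta>0$.

Since $K$ is bounded, the claim also gives $D(s)\ge c(1+e^{-\mu s})$ for $|s|\ge\delta$. This is (S3). Letting $s\to+\infty$ in (10) gives (S4), because $Z(s)\to0$. Taking $a=\eta$ proves (i).

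For (ii), let $X_0$ be the curve with $a=0$. It tends weakly to zero by the Riemann–Lebesgue lemma. Adding $(\sin s)v$ changes both sides of (S2), (S3) and (S4) by at most $O(\|v\|)$ times their right-hand sides, uniformly in $s,t$. These inequalities and (S1) therefore persist for small $v\neq0$, with a smaller $c$. □

**4.2. Interpolation.** Sequences that stay close to a spiral lie on the graph of a subdifferential.

**Lemma 4.4.** *For every $(a,\mu)$-spiral there is $\epsilon>0$ with the following property. Let $s_n\uparrow+\infty$ with $0<d_n:=\Delta s_n\to0$. Let $u_n,\xi_n\in H^2$ satisfy $u_n-X(s_n)\to0$ and, for large $n$,*

(a) $\|\Delta u_n-d_nX'(s_n)\|\le\epsilon\,d_ne^{as_n}$;

(b) $\|\xi_n-G(s_n)\|\le\epsilon\,e^{-(a+\mu)s_n}$ *and* $\|\Delta\xi_n-d_nG'(s_n)\|\le\epsilon\,d_ne^{-(a+\mu)s_n}$;

(c) $\sup_{s\ge0}|\langle\xi_n-G(s_n),X(s)\rangle|\le\epsilon\,e^{-\mu s_n}$.

*Then there is a Lipschitz convex function $h\ge0$ with $h(0)=0$ such that, for all large $n$,*

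$$\xi_n\in\partial h(u_n),\qquad h(u_n)=h_n:=-\sum_{j>n}\langle\xi_j,\Delta u_j\rangle\asymp e^{-\mu s_n}.$$

*Proof.* All indices below are large, and the implied constants depend only on the spiral. By (a) and (b),

$$\langle\xi_j,\Delta u_j\rangle=(1+O(\epsilon))\big(F(s_j)-F(s_{j-1})\big).$$

Hence $h_n=(1+O(\epsilon))F(s_n)$. From (b), (c) and $u_l-X(s_l)\to0$ we also get, uniformly in $l$ and $n$,

$$\langle\xi_n,u_l\rangle=\langle G(s_n),X(s_l)\rangle+O(\epsilon)F(s_n).\tag{11}$$

We show that $\Gamma_{l,n}:=h_l-h_n-\langle\xi_n,u_l-u_n\rangle$ is nonnegative when $\epsilon$ is small. If $|s_l-s_n|\ge\delta$, this follows from (S3) and (11). Otherwise we use the identities

$$\Gamma_{l,n}=\sum_{n<i\le j\le l}\langle\Delta\xi_i,\Delta u_j\rangle\quad(l\ge n),\qquad \Gamma_{l,n}=\sum_{l<j<i\le n}\langle\Delta\xi_i,\Delta u_j\rangle\quad(l<n).$$

By (S2), (a) and (b), each term is at least $(c-O(\epsilon))d_id_je^{-\mu s_i}\ge0$.

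Similarly, (S4) and (11) give $h_n\le\langle\xi_n,u_n\rangle$. For $n_0$ large, the function

$$h(u)=\max\Big\{0,\ \sup_{n\ge n_0}\big[h_n+\langle\xi_n,u-u_n\rangle\big]\Big\}$$

therefore has all the required properties. □

## 5. The smooth case: divergence results

We can now prove our main result.

**Theorem 5.1.** *Let $m\ge3$ and $\alpha>0$, and let $\mathbf A$ be given by (4). Assume that the positive sequence $(\gamma_n)$ satisfies*

$$\sup_n\gamma_n<+\infty,\qquad \sum_n\gamma_n=+\infty,\qquad \gamma_{n+1}/\gamma_n\to1.$$

*Take $f_2=\dots=f_m=0$. Each of the following behaviors of $(\mathcal A)$ occurs for some initial point and some convex $f_1$ with $1$-Lipschitz gradient and $f_1\ge f_1(0)=0$.*

(i) *The iterates escape:*

$$\|\mathbf x_n\|\asymp\operatorname{dist}(\mathbf x_n,\mathcal S)\asymp\sigma_n^{\kappa/(1+2\kappa)},\qquad \Phi(\mathbf x_n)\asymp\sigma_n^{-1/(1+2\kappa)}.$$

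*Here $\kappa$ depends only on $m$ and $\alpha$, and $\kappa\ge c_*\Lambda$ for an absolute constant $c_*>0$.*

(ii) *The iterates are bounded, and their weak cluster points form a nondegenerate segment.*

*Proof.* Let $X$ be either of the $(a,\mu)$-spirals of Proposition 4.2. Put $\lambda=2a+\mu$, and define $s_n$ by $e^{\lambda s_n}=1+\lambda\sigma_n$. Then

$$d_n=\Delta s_n\sim\gamma_ne^{-\lambda s_n}\to0,\qquad r_n:=d_ne^{as_n}\to0,$$

and both $d_{n+1}/d_n$ and $r_{n+1}/r_n$ tend to $1$.

*Step 1: the gradients.* Define

$$\xi_n=-\frac1{\gamma_n}B\big(X(s_n)-X(s_{n-1})\big)=\frac1{\gamma_n}\int_{s_{n-1}}^{s_n}G(s)e^{\lambda s}\,ds.$$

The weight $\gamma_n^{-1}e^{\lambda s}$ has integral one on this interval. Hence

$$\xi_n=G(s_n)-\tfrac12d_nG'(s_n)+O\big(d_n^2e^{-(a+\mu)s_n}\big).$$

Since $d_n-d_{n-1}=o(d_n)$, condition (b) of Lemma 4.4 holds eventually for every $\epsilon>0$. So does (c), because (S1) gives $|\langle G'(t),X(s)\rangle|\le Ce^{-\mu t}$ for all $s,t$.

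*Step 2: the orbit.* Define $\mathbf x_n=(x_n,y_n)$ by (6), with $\mathbf x_0=JX(0)$ and $\mathbf p_n=(\gamma_n\xi_n,0)$. Since $\gamma_n\xi_n=-d_nBX'(s_n)+o(r_n)$, we have $\mathbf p_n=O(r_n)$ and $\Delta\mathbf p_n=o(r_n)$. Lemma 2.3 gives

$$\mathbf x_n=JX(s_n)+\mathbf e_n,\qquad \mathbf e_n=O(r_n),\qquad \Delta\mathbf e_n=o(r_n).\tag{12}$$

*Step 3: the objective.* Put $u_n=x_n-\xi_n$. We have $\xi_n\to0$ and $\Delta\xi_n=o(r_n)$. By (12), $u_n-X(s_n)\to0$ and condition (a) holds. Let $h$ be given by Lemma 4.4, and let

$$f_1(x)=\min_u\big\{h(u)+\tfrac12\|x-u\|^2\big\}$$

be its Moreau envelope. This function is convex, has a $1$-Lipschitz gradient, and satisfies $f_1\ge f_1(0)=0$. From some index $n_0$ on,

$$\nabla f_1(x_n)=\xi_n,\qquad f_1(x_n)=h_n+\tfrac12\|\xi_n\|^2\asymp e^{-\mu s_n}.$$

Thus (1) holds for $n\ge n_0$.

It remains to treat the first indices. Equation (1) reads

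$$(\alpha I-\mathbf U)\mathbf x_{n-1}=\mathbf M\mathbf x_n+\gamma_n\nabla\Phi(\mathbf x_n),$$

and $\alpha I-\mathbf U$ is invertible because $\mathbf U$ is nilpotent. Redefine $\mathbf x_{n_0-1},\dots,\mathbf x_0$ by solving this equation backward. The whole sequence is now an orbit of $(\mathcal A)$.

*Step 4: conclusion.* For the spiral of Proposition 4.2(i), put

$$\kappa=\frac a\mu=\frac{c_0\tau^2}{48(1+\tau)}.$$

By (5), $\kappa\ge c_*\Lambda$. We have $\|\mathbf x_n\|\asymp e^{as_n}$, $\Phi(\mathbf x_n)\asymp e^{-\mu s_n}$ and $e^{\lambda s_n}\asymp\sigma_n$. Every $(\bar x,\bar y)\in\mathcal S$ satisfies $f_1(\bar x)=0$, so convexity gives

$$\|x_n-\bar x\|\ge f_1(x_n)/\|\xi_n\|\ge ce^{as_n}.$$

Since $0\in\mathcal S$, this proves (i).

For the spiral of Proposition 4.2(ii), (12) shows that $(\mathbf x_n)$ is bounded and that $\mathbf x_n-(\sin s_n)Jv\rightharpoonup0$. As $s_n\to\infty$ and $d_n\to0$, the weak cluster points are exactly the points of $[-Jv,Jv]$. □

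*Remark 5.2.* In these examples $\Phi$ is continuous and is globally minimized at a feasible point. The qualification and summability conditions of [3, Theorem 4.4] therefore hold trivially. With $\gamma_n=n^{-q}$ and $\frac12<q\le1$, every hypothesis of that theorem is satisfied, apart from the number of blocks.

## 6. Further divergence results for strongly convex problems

In Theorem 5.1 the objective values still converge. With vanishing $\gamma_n$, even this can fail.

Enlarge the first block to $H^2\times\mathbb R$, and add to (4) the constraint that the new coordinate $\zeta$ be zero. The constraint operator still has closed range. Given a closed convex set $\mathcal C\subset H^2\times\mathbb R$ containing the origin, take

$$f_1=\tfrac12\|\cdot\|^2+\delta_{\mathcal C},\qquad f_i=\tfrac12\|\cdot\|^2\quad(i\ge2),\tag{13}$$

where $\delta_{\mathcal C}$ is the indicator function. The unique solution is the origin, and zero is a Lagrange multiplier. For two blocks, these properties and $(\gamma_n)\in\ell^2\setminus\ell^1$ imply strong convergence [3, Proposition 3.6].

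**Theorem 6.1.** *Let $m\ge3$ and $\alpha>0$. There is $\beta>0$ with the following property. For every sufficiently small $\bar\gamma>0$, there are a set $\mathcal C$, an integer $n_0$ and an initial point such that the iterates of $(\mathcal A)$ for (13), with $\gamma_n=\bar\gamma/(n+n_0)$, have norm $\asymp n^\beta$. In particular, their objective values tend to $+\infty$.*

*Proof.* It suffices to construct an orbit for $\gamma_n=\bar\gamma/n$ from some index on, and then to shift the indices. All estimates are for large $n$. The constants in $O(\bar\gamma)$ do not depend on $\bar\gamma$, and terms $o(1)$ are absorbed in $O(\bar\gamma)$.

Take the spiral of Proposition 4.2(i), with $a=\eta$. This time put $\lambda=2a+2\mu$ and $e^{\lambda s_n}=\lambda n$. Then

$$d_n=\Delta s_n\sim\frac1{\lambda n},\qquad r_n:=d_ne^{as_n}\sim e^{-(a+2\mu)s_n}.$$

Let $\widehat G(s)=e^{-\mu s}G(s)$.

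*Step 1: the coordinates $(x,y)$.* The vector $g_n=-B(X(s_n)-X(s_{n-1}))$ is the mean of $\widehat G$ on $[s_{n-1},s_n]$ for the weight $e^{\lambda s}$. Start from $\mathbf x_{n_1}=JX(s_{n_1})$ and solve (6) with

$$\mathbf p_n=(\nu_n,0)+\frac{\bar\gamma}n\mathbf x_n,\qquad \nu_n=g_n-\frac{\bar\gamma}nJ^*\mathbf x_n.\tag{14}$$

This linear equation for $\mathbf x_n$ is uniquely solvable for all $n>n_1$ if $n_1$ is large.

Since $J^*\mathbf p_n=g_n$, we have $\mathbf x_n=JX(s_n)+\mathbf e_n$ and $\|\mathbf p_n\|\le Cr_n+C\|\mathbf e_n\|/n$. Lemma 2.3(i) gives $\mathbf e_n=O(r_n)$. Consequently

$$\mathbf x_n/n=O(r_n),\qquad \Delta(\mathbf x_n/n)=O(d_nr_n).$$

Then $\Delta\mathbf p_n=o(r_n)$, and (12) holds by Lemma 2.3(ii).

In the contractive recursion (7), $\mathbf p_n$ is a combination of $X(s_n)$ and $X(s_{n-1})$ with bounded matrix coefficients, and of $\mathbf e_n$ with a coefficient $O(1/n)$. Iterating gives $\mathbf x_n=\sum_{j\le n}P_{n,j}X(s_j)$, with matrices such that $\sum_j\|P_{n,j}\|\le C$. By (S1),

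$$\sup_{s\ge0}|\langle J^*\mathbf x_n,X(s)\rangle|\le Ce^{2as_n}.$$

Estimating $g_n$ as in Step 1 of the preceding proof, we obtain

$$\begin{gathered}\nu_n=\widehat G(s_n)+O(\bar\gamma)r_n,\qquad \Delta\nu_n=d_n\widehat G'(s_n)+O(\bar\gamma)d_nr_n,\\ \sup_{s\ge0}|\langle\nu_n-\widehat G(s_n),X(s)\rangle|=O(\bar\gamma)e^{-2\mu s_n}.\end{gathered}\tag{15}$$

In particular, for small $\bar\gamma$,

$$w_n:=-\langle\nu_n,\Delta x_n\rangle=(1+O(\bar\gamma))E\,d_ne^{-2\mu s_n}>0.$$

*Step 2: the coordinate $\zeta$.* We construct positive numbers $\zeta_n\to0$ such that

$$\ell_n\,(\zeta_{n-1}-\zeta_n)=w_n,\qquad\text{where }\ \ell_n=(1+\bar\gamma/n)\zeta_n+\alpha\Delta\zeta_n.\tag{16}$$

Put $W_n=2\sum_{j>n}w_j$, so that $w_n/W_n=O(1/n)$. Suppose that $\zeta_n\ge\sqrt{W_n/2}$. Then (16) is a quadratic equation for $\zeta_{n-1}-\zeta_n$. Its smaller root depends continuously on $\zeta_n$ and equals $(1+O(1/n))w_n/\zeta_n$. With this root,

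$$\zeta_{n-1}^2-\zeta_n^2=2w_n(1+O(1/n)),$$

and so $\zeta_{n-1}\ge\sqrt{W_{n-1}/2}$.

We may therefore start from $\zeta_N=\sqrt{W_N}$ and solve backward down to a fixed index. This gives $\zeta_n^2=(1+O(1/n))W_n$, uniformly in $N$. A diagonal extraction as $N\to\infty$ yields a solution of (16) with the same estimates.

Put $z(s)=\sqrt{E/\mu}\,e^{-\mu s}$. We have obtained

$$\zeta_n=(1+O(\bar\gamma))z(s_n),\qquad \Delta\zeta_n=(1+O(\bar\gamma))d_nz'(s_n).$$

Since $d_n/d_{n-1}\to1$, it follows that

$$\ell_n=(1+O(\bar\gamma))z(s_n)>0,\qquad \Delta\ell_n=(1+O(\bar\gamma))d_nz'(s_n).\tag{17}$$

*Step 3: the convex set.* Take $u_n=x_n$ and $\xi_n=\sqrt{E/\mu}\,\nu_n/\ell_n$, and observe that $G=\sqrt{E/\mu}\,\widehat G/z$. We check the hypotheses of Lemma 4.4.

- The convergence $u_n-X(s_n)\to0$ and condition (a) follow from (12).
- Condition (b), with error $O(\bar\gamma)$, follows from (15), (17) and the identity
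$$\Delta\Big(\frac{\nu_n}{\ell_n}\Big)=\frac{\Delta\nu_n}{\ell_n}-\frac{\nu_{n-1}\Delta\ell_n}{\ell_n\ell_{n-1}}.$$
- Condition (c), with error $O(\bar\gamma)$, follows from (15), (17) and the bound $|\langle G(t),X(s)\rangle|\le Ce^{-\mu t}$ given by (S1).

The lemma thus applies for small $\bar\gamma$. Multiplying its function by $\sqrt{\mu/E}$, we get a continuous convex $h$ with $h(0)=0$ and

$$\frac{\nu_n}{\ell_n}\in\partial h(x_n),\qquad h(x_n)=\sum_{j>n}\frac{w_j}{\ell_j}=\zeta_n.$$

Let $\mathcal C$ be the epigraph of $h$. Then $(\nu_n,-\ell_n)$ is normal to $\mathcal C$ at $(x_n,\zeta_n)$. With this normal vector, equation (6) with the force (14), together with the definition of $\ell_n$, is exactly the optimality condition (1) for (13). By (12), the norm of the iterates is $\asymp n^\beta$ with $\beta=a/(2a+2\mu)$. □

## 7. Application to the complexity of cyclic block descent

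**7.1. The proximal method.** Take $\gamma_n=1$. Consider all finite-dimensional instances with $m$ blocks such that

$$\|A_i\|\le1,\qquad \operatorname{dist}\big(\mathbf x_0,\operatorname{argmin}(\Phi+\Psi)\big)\le1,\qquad \theta_0\le1.$$

No bound is placed on the dimensions of the blocks. Let $N(\varepsilon)$ be the least number of sweeps of $(\mathcal A)$ that guarantees $\theta_n\le\varepsilon$ on all these instances.

**Corollary 7.1.** *Let $m\ge3$ and $\alpha\ge1$. There are $c,C>0$, depending on $m$ and $\alpha$, such that for all small $\varepsilon>0$,*

$$c\,\varepsilon^{-1-2c_*\Lambda}\le N(\varepsilon)\le C\,\varepsilon^{-1-4\Lambda}.$$

*For $\alpha=1$, this reads $c\,\varepsilon^{-1-c_*m}\le N(\varepsilon)\le C\,\varepsilon^{-1-2m}$.*

*Proof.* The operator $\mathbf U$ has $m-1$ block superdiagonals, each of norm at most one. Theorem 3.1 therefore applies with $\chi=(m-1)/\alpha\le2m/(1+\alpha)$. Its exponent satisfies $\kappa\le2\Lambda$, which gives the upper bound.

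For the lower bound, take the example of Theorem 5.1(i) with $\gamma_n=1$. Replacing $f_1$ by $t^2f_1(\cdot/t)$ and $\mathbf x_0$ by $t\mathbf x_0$ multiplies the orbit by $t$ and the gaps by $t^2$. For a fixed small $t$ the normalization holds, and $\theta_n\ge cn^{-1/(1+2c_*\Lambda)}$ for all $n\ge1$.

Given $n$, replace $H$ by the span of all coordinates of $\mathbf x_0,\dots,\mathbf x_n$, and restrict $f_1$ accordingly. The matrices in (4) act on the powers of this finite-dimensional space. The origin is still a minimizer. Every block minimizer computed during the first $n$ sweeps lies in the smaller space, so these sweeps are unchanged. □

**7.2. The gradient method.** The lower bound also holds for explicit steps.

**Corollary 7.2.** *Let $m\ge3$ and $\alpha\ge1$, and let $\mathbf A$ be given by (4). There is a convex $f_1\ge f_1(0)=0$ with $1$-Lipschitz gradient for which the following holds. Cyclic block gradient descent on $f_1(x)+\Psi(x,y)$, with step $(\alpha+\|A_i\|^2)^{-1}$ in block $i$, has an unbounded orbit whose optimality gap is at least $cn^{-1/(1+2c_*\Lambda)}$.*

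*Proof.* Since $A_i^*A_i=\|A_i\|^2I$, this method is the recursion (6) with $\mathbf p_n=(\nabla f_1(x_{n-1}),0)$. Repeat the proof of Theorem 5.1(i) with $\gamma_n=1$, taking $u_n=x_{n-1}-\xi_n$ in Step 3. The hypotheses of Lemma 4.4 still hold, because $r_n\to0$ and $\Delta x_{n-1}=\Delta x_n+o(r_n)$. We obtain $\nabla f_1(x_{n-1})=\xi_n$ and $f_1(x_{n-1})\asymp n^{-1/(1+2\kappa)}$ for $n\ge n_0$. It remains to start the method at $\mathbf x_{n_0}$. □

These steps do not exceed the reciprocals of the block Lipschitz constants. With the same steps and uniformly random block selection, the expected gap after $mn$ block updates is $O(1/n)$, with a constant controlled by the initial distance and gap [13]. On these problems, the cyclic order therefore changes the exponent of convergence.
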